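# A Short Proof of Core Detouring for Connected Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Eisenbrand, Grandoni, Rothvoß and Schäfer showed that random sampling gives expected approximation ratios of 4.00 for connected facility location and 2.92 for single-sink rent-or-buy. We give a short proof of their theorem. Its main step expresses the distance from a client to a random sample in a rooted tree as twice the length of a certain subset of the tree. One conditioning argument then yields the core detouring bound, with the optimal constant $2/e<0.736$ in place of $0.807$. The proof needs no Euler tour, no flow canceling, no numerical maximization and no separate algorithm for instances with few clients. With the Steiner tree and facility location subroutines of the original paper, the expected ratios become 3.95 and 2.87.

## 1 Introduction

Many networks consist of an expensive backbone and cheaper access links that join the users to it. A designer must decide where to place the access points and how to interconnect them.

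The *connected facility location problem* (CFL) formalizes this task. An instance consists of a connected undirected graph $G=(V,E)$ with nonnegative edge costs $c$, facilities $\mathcal F\subseteq V$ with opening costs $f(i)\ge0$, a nonempty set $\mathcal D$ of clients located at vertices, and a number $M\ge1$. Write $\ell$ for the shortest path distance in $G$. A solution opens a set $F\subseteq\mathcal F$, connects it by a Steiner tree $T$, and chooses an assignment $\sigma:\mathcal D\to F$. It pays

$$\sum_{i\in F}f(i)\;+\;M\,c(T)\;+\;\sum_{j\in\mathcal D}\ell(j,\sigma(j)),$$

the sum of its *opening*, *Steiner* and *connection* costs. The *single-sink rent-or-buy problem* (SROB) is the case $\mathcal F=V$, $f\equiv0$.

As in [2], we work with unit demands. Rational demands reduce to this case: scale the demands, $f$ and $M$ by a common denominator, and split each client into co-located copies. The copies need not be listed. The facility location subroutine accepts weighted clients, and the rest of the algorithm only needs to know whether some copy of a client is sampled.

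**Our Results.** We reprove the main theorem of Eisenbrand, Grandoni, Rothvoß and Schäfer in its strongest form [2, Theorem 6]: CFL and SROB have polynomial-time algorithms with expected approximation ratios 4.00 and 2.92. The algorithm is theirs, except that we guess one facility of the optimum where they mark one extra random client. We use the same two subroutines and obtain slightly smaller ratios (Table 1).

| Problem | Steiner tree ratio used | This paper | Earlier bound |
|---|---|---|---|
| CFL | 1.55 | 3.95 | 4.00 [2] |
| SROB | 1.55 | 2.87 | 2.92 [2] |
| CFL (algorithm of [5]) | $\ln4+\varepsilon$ | 3.15 | 3.19 [5] |
| SROB | $\ln4+\varepsilon$ | 2.75 | 2.80 [2, 3] |

*Table 1: Expected approximation ratios. The first two rows are the main theorem, and the last two are by-products.*

What is new is the bound on the distance from the clients to the sample. We charge this distance to the points of a tree. Once the sample outside the subtree below a point is revealed, the clients that can charge that point form a fixed set. If there are $k$ of them, they charge it exactly when none of them is sampled. For sampling probability $p$, the expected charge is therefore $k(1-p)^k\le1/(ep)$.

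**Previous and Related Work.** Swamy and Kumar [10] gave primal-dual algorithms with ratios 8.55 for CFL and 4.55 for SROB. Gupta, Kumar and Roughgarden [6] obtained 3.55 for SROB by random sampling.

Eisenbrand et al. [2] introduced *core detouring*, which bounds the connection cost by routing clients through the tree of an optimal solution. Their analysis has three parts.

1. The tree is turned into a cycle, and a symmetry argument gives the detouring bound with constant 1.
2. Opposite flows on the two copies of each tree edge are canceled. A case analysis, a long calculation and a numerical maximization lower the constant to 0.807, provided that $|\mathcal D|/M$ is large.
3. An approximation scheme handles bounded $|\mathcal D|/M$.

Theorem 1 below replaces all three parts.

Grandoni and Rothvoß applied a rooted form of the detouring bound to other network design problems [4]. They also used it to obtain a 3.19-approximation for CFL [5]. We follow them in working with a root and in guessing it. Recently, Zhao and Xiao [11, Lemma 5] proved a rooted bound with constant 1 by listing the demands in depth-first order. The constant 1 suffices to reach 4.00 and 2.92 if one switches to the later algorithms of [1, 5]. That route keeps the first part above and makes up for the second with stronger algorithms, whereas our proof needs neither. We know of no earlier bound with constant $2/e$.

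**Organization of Paper.** Section 2 proves the detouring bound, and Section 3 derives the main theorem from it. Section 4 contains the by-products, and Section 5 concludes.

## 2 A Rooted Core Connection Game

Let $\mathcal T$ be a tree with root $r$, called the *core*. Attach each client $j\in\mathcal D$ to some node of $\mathcal T$ as a new leaf, and let $\mathcal H$ be the set of these new edges. All edges have nonnegative lengths $w$, and $d$ denotes distance in the tree $\mathcal T\cup\mathcal H$.

Mark each client independently with probability $p\in(0,1]$. The root and the marked clients form the set $R$ of *targets*. The cost of the game is $X=\sum_{j\in\mathcal D}d(j,R)$.

**Theorem 1.** *The cost of the rooted core connection game satisfies*

$$\mathbf E[X]\;\le\;2(1-p)\,w(\mathcal H)+\frac{2}{ep}\,w(\mathcal T).$$

*Proof.* Regard each edge as a segment of its given length, and let $x$ be an interior point of an edge. A client is *below* $x$ if its path to $r$ passes through $x$. Let $a(x)$ be the distance from $x$ to the nearest marked client below $x$, or $\infty$ if there is none. Let $b(x)$ be the distance from $x$ to the nearest of the remaining targets, which include $r$. Put

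$$K(x)=\{\,j\in\mathcal D:\ j\text{ is below }x\text{ and }d(x,j)<b(x)\,\}.$$

Call $x$ *exposed* if no client of $K(x)$ is marked, or equivalently if $a(x)\ge b(x)$. We claim that for every outcome of the marking and every client $j$,

$$d(j,R)\;=\;2\cdot\operatorname{length}\{\,x:\ x\text{ is exposed and }j\in K(x)\,\}.\tag{1}$$

To see this, move $x$ from $j$ to $r$ at unit speed and follow the continuous function

$$g(x)=d(x,R)-d(x,j).$$

It starts at $d(j,R)$ and ends at $-d(r,j)\le0$. Inside an edge we have $d(x,R)=\min\{a(x),b(x)\}$, where $a$ (if finite) increases at rate 1 and $b$ decreases at rate 1. So, apart from finitely many points, $g$ decreases at rate 2 where $x$ is exposed and has derivative 0 elsewhere. The exposed points of the path with $g(x)>0$ thus have total length $d(j,R)/2$. At an exposed point of the path, $g(x)=b(x)-d(x,j)$, so $g(x)>0$ means exactly that $j\in K(x)$. This proves (1).

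Summing (1) over the clients gives

$$X=2\int_{\mathcal T\cup\mathcal H}|K(x)|\cdot\mathbf 1[x\text{ is exposed}]\;dx .$$

Fix $x$ and condition on the marks of all clients that are not below $x$. This determines $b(x)$, and hence $K(x)$. The clients in $K(x)$ lie below $x$, so they are still marked independently with probability $p$. With $k=|K(x)|$, the integrand therefore has conditional expectation $k(1-p)^k$.

On an edge of $\mathcal H$ we have $k\le1$, so this is at most $1-p$. On an edge of $\mathcal T$ it is at most $ke^{-pk}\le1/(ep)$. Integrating over $x$ finishes the proof. ∎

**Remark.** No constant smaller than $2/e$ works in Theorem 1 for all $p$. Let $\mathcal T$ be a star with $m+1$ unit edges, rooted at a leaf. Attach $k$ clients to each other leaf by edges of length zero, and let $p=1/k$. Then $\mathbf E[X]=2mk(1-1/k)^k$, so $p\,\mathbf E[X]/w(\mathcal T)\to2/e$ as $k,m\to\infty$.

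## 3 Connected Facility Location

### 3.1 Sampling with a Guessed Root

We use two published polynomial-time algorithms, both of which also serve as black boxes in [2].

- **Steiner tree** [9]. There is a $\rho$-approximation algorithm with $\rho=1.55$.
- **Metric uncapacitated facility location** [8]. Fix $\delta\ge1$, and put $\lambda_O=1.11+\ln\delta$ and $\lambda_C=1+0.78/\delta$. There is an algorithm whose output costs at most $\lambda_OO'+\lambda_CC'$ whenever the instance has a solution with opening cost $O'$ and connection cost $C'$.

Fix $\alpha\in(0,1]$ and put $p=\alpha/M$. The algorithm performs the following steps for every $r\in\mathcal F$ and returns the cheapest result.

1. Run the facility location algorithm with the opening cost of $r$ set to zero, ignoring connectivity. Let $\sigma_U$ be the resulting assignment.
2. Mark each client independently with probability $p$, and call the marked set $D$.
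3. Open $F=\{r\}\cup\sigma_U(D)$, and assign every client to a nearest facility in $F$.
4. Compute a $\rho$-approximate Steiner tree on $D\cup\{r\}$, and add a shortest path from each $j\in D$ to $\sigma_U(j)$. Let $T$ be a spanning tree of the union.

### 3.2 Analysis

Fix an optimal solution $(F^*,T^*,\sigma^*)$. Let $O^*,S^*,C^*$ be its opening, Steiner and connection costs, and let $Z^*$ be their sum. It suffices to analyze one iteration with $r\in F^*$. Let $O,S,C,Z$ be the corresponding costs in that iteration.

Let $O_U$ and $C_U$ be the opening and connection costs in Step 1, where $r$ is free. Write $c_j=\ell(j,\sigma^*(j))$ and $u_j=\ell(j,\sigma_U(j))$, so that $C^*=\sum_jc_j$ and $C_U=\sum_ju_j$.

The first lemma is the standard estimate from [6, 2].

**Lemma 1.** *We have $O\le f(r)+O_U$ and $\mathbf E[S]\le\rho(S^*+\alpha C^*)+\alpha C_U$.*

*Proof.* Every facility of $F$ other than $r$ is paid for in $O_U$. The tree $T^*$, together with shortest paths from each $j\in D$ to $\sigma^*(j)$, connects $D\cup\{r\}$. Hence

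$$c(T)\le\rho\Big(c(T^*)+\sum_{j\in D}c_j\Big)+\sum_{j\in D}u_j.$$

Multiply by $M$, take expectations, and use $Mp=\alpha$. ∎

**Lemma 2.** *We have $\mathbf E[C]\le2C^*+C_U+\dfrac{2}{e\alpha}S^*$.*

*Proof.* Play the game of Section 2 with core $T^*$, root $r$ and marked set $D$. Attach client $j$ to $\sigma^*(j)$ by an edge of length $c_j+u_j$. Then $w(\mathcal H)=C^*+C_U$ and $w(\mathcal T)/p=S^*/\alpha$.

Suppose that $j$ is unmarked. If its nearest target is a client $j'$, walk in $G$ from $j$ to $\sigma^*(j)$, along $T^*$ to $\sigma^*(j')$, and on through $j'$ to $\sigma_U(j')$. If its nearest target is $r$, walk from $j$ to $\sigma^*(j)$ and along $T^*$ to $r$. Either walk ends in $F$ and has length $d(j,R)-u_j$.

If $j$ is marked, then $\ell(j,F)\le u_j$ and $d(j,R)=0$. Altogether,

$$C\le X-\sum_{j\notin D}u_j+\sum_{j\in D}u_j .$$

By Theorem 1,

$$\mathbf E[C]\le2(1-p)(C^*+C_U)+\frac{2S^*}{e\alpha}-(1-2p)C_U=2(1-p)C^*+C_U+\frac{2S^*}{e\alpha}.\qquad∎$$

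**Theorem 2.** *There are polynomial-time algorithms with expected approximation ratio 3.95 for CFL and 2.87 for SROB.*

*Proof.* Adding the bounds of Lemmas 1 and 2 gives

$$\mathbf E[Z]\le\Big(\rho+\frac2{e\alpha}\Big)S^*+(2+\rho\alpha)\,C^*+\big[f(r)+O_U+(1+\alpha)C_U\big].\tag{2}$$

For SROB, let Step 1 serve each client at its own vertex, so that the bracket vanishes. With $\rho=1.55$ and $\alpha=0.56$,

$$\mathbf E[Z]\le2.864\,S^*+2.868\,C^*\le2.87\,Z^*.$$

If the instance prescribes a sink that the tree must contain, use only that sink as $r$. The analysis is unchanged.

For CFL, the pair $(F^*,\sigma^*)$ is feasible in Step 1, so $O_U+C_U\le\lambda_O(O^*-f(r))+\lambda_CC^*$. Since $\lambda_O\ge1$, the bracket in (2) is at most $(1+\alpha)(\lambda_OO^*+\lambda_CC^*)$. Take $\delta=6.7$, for which $\lambda_O<3.013$ and $\lambda_C<1.117$. With $\rho=1.55$ and $\alpha=0.31$,

$$\mathbf E[Z]\le3.948\,O^*+3.924\,S^*+3.944\,C^*\le3.95\,Z^*.\qquad∎$$

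## 4 Extensions

The proof of the main theorem is complete. We now combine Theorem 1 with algorithms that appeared after [2].

### 4.1 Better Steiner Trees

Byrka, Grandoni, Rothvoß and Sanità [1] approximate Steiner tree within $\ln4+\varepsilon$ for every fixed $\varepsilon>0$. We may therefore take $\rho=1.387$.

**Corollary 1.** *SROB has an expected 2.75-approximation algorithm.*

*Proof.* Use (2), whose bracket vanishes, with $\rho=1.387$ and $\alpha=0.54$. ∎

A recent preprint [7] gives $\rho=1.288$. Assuming that result, the choice $\alpha=0.53$ yields 2.69.

### 4.2 Sampling Before Facility Location

Grandoni and Rothvoß [5] perform the steps in a different order. They guess $r$, sample $D$, and build a $\rho$-approximate Steiner tree on $D\cup\{r\}$. They then solve facility location with opening costs

$$f'(i)=f(i)+M\,\ell(i,D\cup\{r\}).$$

The surcharge pays for joining each opened facility to the tree. We repeat their analysis with Theorem 1.

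**Corollary 2.** *CFL has an expected 3.15-approximation algorithm.*

*Proof.* Let $r\in F^*$. As in Lemma 1, the tree on $D\cup\{r\}$ contributes at most $\rho(S^*+\alpha C^*)$ in expectation. All other costs are covered by the cost of the facility location solution under $f'$.

Compare that solution with the one that opens $F'=\{r\}\cup\sigma^*(D)$. We have $f'(F')\le O^*+M\sum_{j\in D}c_j$, and the right side has expectation $O^*+\alpha C^*$. Now play the game on $T^*$, attaching each $j$ to $\sigma^*(j)$ by an edge of length zero. Then $\ell(j,F')\le c_j+d(j,R)$. By Theorem 1, the expected connection cost of $F'$ is at most $C^*+2S^*/(e\alpha)$.

The expected total cost is thus at most

$$\rho(S^*+\alpha C^*)+\lambda_O(O^*+\alpha C^*)+\lambda_C\Big(C^*+\frac{2S^*}{e\alpha}\Big).$$

Take $\rho=1.387$, $\alpha=0.512$ and $\delta=3.5$, so that $\lambda_O<2.363$ and $\lambda_C<1.223$. The bound is then at most $2.363\,O^*+3.145\,S^*+3.143\,C^*$. ∎

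## 5 Conclusions

The core detouring bound follows from the identity (1) and the inequality $ke^{-pk}\le1/(ep)$. It holds for any number of clients, and it gives the randomized guarantees of [2] for CFL and SROB with room to spare. We have not revisited the derandomization in [2], or its variants with at most $k$ facilities or with a tour as the core.

The constant $2/e$ is optimal for the game, but this does not show that the approximation ratios are tight. On the extremal star, about a $1/e$ fraction of the edges lead to no marked client, while Lemma 1 pays for all of them. It would be interesting to know whether a joint analysis of the Steiner and connection costs can exploit this.

## References

[1] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM* 60(1), 2013.

[2] F. Eisenbrand, F. Grandoni, T. Rothvoß and G. Schäfer. Approximating connected facility location problems via random facility sampling and core detouring. *SODA 2008*, 1174–1183. Journal version: *Journal of Computer and System Sciences* 76(8):709–726, 2010. Theorem numbers and the description of the proof refer to the preliminary version.

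[3] A. Goel and I. Post. One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *Theory of Computing* 8:351–368, 2012.

[4] F. Grandoni and T. Rothvoß. Network design via core detouring for problems without a core. *ICALP 2010*.

[5] F. Grandoni and T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. *IPCO 2011*.

[6] A. Gupta, A. Kumar and T. Roughgarden. Simpler and better approximation algorithms for network design. *STOC 2003*.

[7] A. Li, J. Zeng, I. Zhang and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[8] M. Mahdian, Y. Ye and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM Journal on Computing* 36(2):411–432, 2006.

[9] G. Robins and A. Zelikovsky. Tighter bounds for graph Steiner tree approximation. *SIAM Journal on Discrete Mathematics* 19(1):122–134, 2005.

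[10] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica* 40(4):245–269, 2004.

[11] J. Zhao and M. Xiao. Constant-factor approximations for capacitated-cable facility location with multiple cable types. arXiv:2612.12877, 2026.
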